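# Regular Cones and the Optimal Multiple Centers of a Minor Class under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural Collapse to Multiple Centers (NCMC) gives a minor class several classifier directions, so that it receives a larger share of the hard-to-predict features. These directions are taken to be equiangular, and it has not been known whether another arrangement classifies better. In this work, we answer the question for bias-free rules that oppose $f$ minor centers to one major center, when the two class means are antipodal and the noise is isotropic Gaussian. Fix the share $\alpha\in[2^{-f},1/2)$ of hard-to-predict features given to the major class. We prove that equiangular centers maximize the accuracy on both classes at all signal-to-noise ratios simultaneously, and that the optimal decision region is unique. For $\alpha\ge 1/(f+1)$, the optimum is a suitably oriented multi-center frame of NCMC. The proof rests on two geometric results. Among Gaussians truncated to polyhedra with at most $f$ facets and given total variance, orthants have the largest entropy. Among cones with at most $f$ facets and given solid angle $\alpha$ in the above range, the regular cone captures the most mass of a shifted Gaussian. We also find the exact asymptotic value of adding centers. Finally, for bias-free linear classifiers with Gaussian noise, we characterize the imbalanced problems for which the simplex equiangular tight frame is optimal. The balanced case is the weak simplex theorem.

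## 1 Introduction

At the end of training on balanced data, the class means and classifier weights of a deep network approach a simplex equiangular tight frame (ETF). This phenomenon is called Neural Collapse (NC) [1]. Class imbalance changes the limiting geometry [2, 3], which raises the question of what geometry one should aim for.

Yan et al. [4] approach this question through *hard-to-predict* features, which look like isotropic noise and come mostly from minor classes. Their Generalized Classification Rule (GCR) assigns $f_k$ orthonormal centers to class $k$, which then receives a fraction $f_k/\sum_l f_l$ of these features. Their training method uses an equiangular multi-center frame.

This count measures the benefit of extra centers. There is also a cost, since features that do carry information may be pulled into the wrong class. The cost depends on the positions of all the centers, and no argument so far singles out the equiangular frame.

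Minimizing the cost is a classical type of problem: among cones of given solid angle, find the one that best captures a shifted Gaussian. Without a restriction on facets, the answer is Shannon's circular cone [5]. With such a restriction, the geometric methods of Fejes Tóth [6] and Landau and Slepian [7] are sharp for the regular simplex only up to dimension three. The related weak simplex conjecture was proved only recently, by Mulgund [8], and has since been strengthened [9, 10]. Those results concern equally weighted classes or cones of given inradius. The imbalanced problem needs a sharp bound for a single decision region of given solid angle.

In this paper we prove such a bound in every dimension. All results concern bias-free rules and isotropic Gaussian noise. Specifically,

1. We compare every cone with at most $f$ facets to the regular cones of solid angle at least $2^{-f}$, along the whole line of Gaussian shifts (Theorem 3.2). The main ingredient is a sharp entropy inequality for truncated Gaussians (Theorem 3.3).
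2. For two antipodal classes with one major center and solid angle at least $2^{-f}$, we show that equiangular minor centers are optimal for both classes at every signal-to-noise ratio (Theorem 3.4). We also determine the gain from adding centers, with its asymptotic constant (Corollary 3.6).
3. For $K\ge3$ classes with one center each, we give a necessary and sufficient condition on the priors and signal strengths for the ETF to be globally optimal (Theorem 3.7).

## 2 Preliminaries

### 2.1 Generalized Classification Rule and Multi-Center Frame

Let class $k$ have centers $\mathbf w^{(k)}_1,\dots,\mathbf w^{(k)}_{f_k}\in\mathbb R^d$. The **GCR** assigns a feature $z$ to

$$
\operatorname*{argmax}_{k}\ \max_{j\le f_k}\ \langle \mathbf w^{(k)}_j,z\rangle . \tag{1}
$$

We allow arbitrary norms and angles. We require only that the centers be distinct, so that ties have probability zero.

The **multi-center frame** of [4] with angle $\theta\in[0,\pi/2)$ consists of the centers

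$$
\mathbf w^{(k)}_j=\mathbf v^{(k)}_j\cos\theta+\mathbf w_k\sin\theta ,
$$

where all the $\mathbf v^{(k)}_j$ and $\mathbf w_k$ are orthonormal. We use this name for any unit centers with the same inner products, namely $\sin^2\theta$ within a class and $0$ across classes.

### 2.2 Test Features after Neural Collapse

Place the origin at the mean of the hard-to-predict features. Class $k$ has prior $\pi_k$ and unit direction $e_k$. We model its test features by

$$
z=s_k(\Delta_k e_k+p),\qquad p\sim\mathcal N(0,I_d), \tag{2}
$$

where $s_k>0$ and $\Delta_k\ge0$ are random and independent of $p$. We call $\Delta_k$ the signal-to-noise ratio (SNR). The hard-to-predict features are those with $\Delta_k=0$. Rule (1) is scale-invariant, so $s_k$ plays no role.

Write $\gamma$ for the standard Gaussian measure, and $\varphi,\Phi$ for the standard normal density and distribution function. An **$f$-cone** is an intersection of at most $f$ closed half-spaces whose boundaries contain the origin. For a cone $C$ and a unit vector $e$, put

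$$
A_{C,e}(\Delta)=\mathbb P(\Delta e+p\in C),\qquad \Delta\in\mathbb R .
$$

The **solid angle** of $C$ is $A_{C,e}(0)=\gamma(C)$.

## 3 Main Results

### 3.1 One Major Center against Many: A Toy Example

Take two classes with $e_1=-e_2=e$, as in the two-class ETF. Give the major class one center and the minor class at most $f$ centers. The decision region of the major class is the $f$-cone

$$
C=\{z:\ \langle \mathbf w^{(2)}_j-\mathbf w^{(1)}_1,z\rangle\le0\ \text{ for all } j\}. \tag{3}
$$

A hard-to-predict feature goes to the major class with probability $\alpha=\gamma(C)$. At SNR $\Delta$, the accuracies on the major and minor classes are $A_{C,e}(\Delta)$ and $1-A_{C,e}(-\Delta)$.

Orthonormal centers give $\alpha=1/(f+1)$, but so do many other arrangements. We look for the best one, and for its dependence on the class and on $\Delta$.

### 3.2 Regular Cones

**Definition 3.1 (Regular Cone).** Let $f\ge2$ and $\rho\in[0,1)$. Let $u_1,\dots,u_f$ be unit vectors with $\langle u_i,u_j\rangle=\rho$ for $i\ne j$. The cone $\{z:\langle u_j,z\rangle\le0\text{ for all }j\}$ is **regular** with correlation $\rho$ and **axis** $e=-\sum_ju_j/\|\sum_ju_j\|$.

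For a regular cone and its axis, $A_{C,e}$ equals

$$
A_\rho(\Delta)=\mathbb E\left[\Phi\!\left(\frac{b_\rho\Delta+\sqrt\rho\,\xi}{\sqrt{1-\rho}}\right)^{f}\right],\qquad b_\rho=\sqrt{\rho+\frac{1-\rho}{f}}, \tag{4}
$$

where $\xi\sim\mathcal N(0,1)$. The solid angle $A_\rho(0)$ increases continuously and strictly from $2^{-f}$ to $1/2$ as $\rho$ runs over $[0,1)$, and $A_{1/2}(0)=1/(f+1)$.

Put $\tau=\sqrt{(1-\rho)/(1+(f-1)\rho)}$ and define the positive weights

$$
Y_0(\sqrt f\,\beta)=\Phi(\beta)^{f-2}\varphi(\beta)\big(\beta\Phi(\beta)+\varphi(\beta)\big),\qquad
Y_\rho(\Delta)=\mathbb E\,Y_0\!\left(\frac{\Delta+\sqrt{1-\tau^2}\,\xi}{\tau}\right). \tag{5}
$$

The following comparison (proved in Appendix D) implies all our results on classification.

**Theorem 3.2.** *Let $f\ge2$ and $\rho\in[0,1)$. For every $f$-cone $C$, in any dimension, and every unit vector $e$, the function*

$$
\Delta\longmapsto\frac{A_{C,e}(\Delta)-A_\rho(\Delta)}{Y_\rho(\Delta)}
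$$

*is nonincreasing on $\mathbb R$. If it vanishes at two points, then $C$ is regular with correlation $\rho$ and axis $e$.*

Its main ingredient is an inequality for arbitrary polyhedra (proved in Appendix C).

**Theorem 3.3.** *Let $d\ge n\ge1$, and let $P\subset\mathbb R^d$ be an intersection of at most $n$ half-spaces with $\gamma(P)>0$. Let $X$ and $X^*$ be standard Gaussian vectors conditioned on $P$ and on the orthant $\{x:x_1,\dots,x_n\le\beta\}$, respectively. If $\operatorname{tr}\operatorname{Cov}X=\operatorname{tr}\operatorname{Cov}X^*$, then their differential entropies satisfy*

$$
\operatorname{Ent}(X)\le\operatorname{Ent}(X^*).
$$

*Equality holds only if $P$ is the image of this orthant under an orthogonal map.*

### 3.3 Optimality of the Multi-Center Frame

**Theorem 3.4.** *In the setting of Section 3.1, let $f\ge2$, $d\ge f+1$ and $2^{-f}\le\alpha<1/2$. Define $\rho$ by $A_\rho(0)=\alpha$. Every rule with $\gamma(C)=\alpha$ satisfies, for every $\Delta>0$,*

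$$
\underbrace{A_{C,e}(\Delta)}_{\text{major accuracy}}\le A_\rho(\Delta),\qquad
\underbrace{1-A_{C,e}(-\Delta)}_{\text{minor accuracy}}\le 1-A_\rho(-\Delta). \tag{6}
$$

*If equality holds in either bound at one $\Delta>0$, then $C$ is regular with correlation $\rho$ and axis $e$. In that case equality holds in both bounds at every $\Delta$.*

*This cone is realized by unit-norm centers, with the minor centers equiangular. If $\alpha\ge1/(f+1)$, it is realized by the multi-center frame with*

$$
\sin^2\theta=2\rho-1,
$$

*oriented so that $\mathbf w_1^{(1)}-\frac1f\sum_j\mathbf w^{(2)}_j$ is a positive multiple of $e$.*

The optimal region is therefore unique up to orthogonal maps fixing $e$. The case $\theta=0$ shows that the orthonormal GCR of [4], correctly oriented, is optimal among all rules of this size that treat hard-to-predict features as it does.

### 3.4 Choosing the Angle and the Number of Centers

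**Corollary 3.5.** *In the setting of Section 3.1, with $f\ge2$ and $d\ge f+1$, fix any priors and any laws of $\Delta_1,\Delta_2$. The supremum of the overall accuracy over all rules exceeds its supremum over regular cones with axis $e$ by at most $2^{-f}$.*

Designing the centers thus reduces to choosing the single number $\rho$. To describe the role of $f$, write $\Psi_f(\alpha,\Delta)=A_\rho(\Delta)$, where $A_\rho(0)=\alpha$.

**Corollary 3.6.** *Fix $\alpha\in(0,1/2)$ and put $t_\alpha=-\Phi^{-1}(\alpha)$. For $\Delta>0$, the value $\Psi_f(\alpha,\Delta)$ is strictly increasing in $f\ge\log_2(1/\alpha)$. For every fixed $\Delta\in\mathbb R$, as $f\to\infty$,*

$$
\Psi_f(\alpha,\Delta)=\Phi(\Delta-t_\alpha)-\frac{\pi^2t_\alpha^2\,\Delta\,\varphi(\Delta-t_\alpha)+o(1)}{48\log^2 f}. \tag{7}
$$

*Remark.* The limit $\Phi(\Delta-t_\alpha)$ is the Neyman–Pearson value. One hyperplane with a bias attains it, provided the noise scale is fixed and known. Multiple centers need no knowledge of the scale. However, even optimally placed, $\exp(\Theta(\eta^{-1/2}))$ of them are needed to come within $\eta$ of that value at a fixed $\Delta>0$.

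### 3.5 The ETF for Imbalanced Data

Now let there be $K\ge3$ classes with one center $\mathbf w_k$ each, and let $d\ge K-1$. Both the centers and the unit directions $e_k$ may be chosen. In the ETF configuration, the vectors $\mathbf w_k=e_k$ are the vertices of a regular simplex centered at the origin.

Assume that each $\Delta_k$ takes finitely many values. With $f=K-1$ in (5), put

$$
\Lambda_k=\pi_k\,\frac{\mathbb E\,Y_{1/2}(\Delta_k)}{Y_{1/2}(0)} .
$$

**Theorem 3.7.** *In this setting, every configuration whose decision regions have solid angles $\alpha_1,\dots,\alpha_K$ has overall accuracy*

$$
\mathrm{Acc}\le \mathrm{Acc}_{\mathrm{ETF}}+\sum_{k=1}^K\Lambda_k\Big(\alpha_k-\frac1K\Big). \tag{8}
$$

*The ETF configuration is globally optimal if and only if $\Lambda_1=\dots=\Lambda_K$.*

*Remark.* With equal priors and a common deterministic SNR, the maximum-likelihood rule is bias-free. Theorem 3.7 then recovers the weak simplex inequality of [8].

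*Remark.* Suppose that class $k$ has mass $q_k$ of hard-to-predict features and mass $\pi_k-q_k$ at a common SNR $\Delta$. The condition says that $q_k+(\pi_k-q_k)Y_{1/2}(\Delta)/Y_{1/2}(0)$ does not depend on $k$. So the ETF can be exactly optimal for imbalanced data, when the surplus of hard features in some classes offsets the surplus of easy features in the others.

## 4 Conclusion

We studied which arrangement of multiple centers classifies best. For two antipodal Gaussian classes, a bias-free rule with one major center, and solid angle at least $2^{-f}$, equiangular minor centers are optimal for both classes at every SNR. The cone comparison behind this result also decides when the ETF is the best bias-free linear classifier geometry under imbalance. In these settings, structures first identified as minimizers of a training loss are also exact maximizers of test accuracy.

# APPENDIX

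## A Related Work

**Neural collapse under imbalance.** The works [2, 3, 4] characterize minimizers of training objectives with unconstrained features. The GCR, the multi-center frame and the hard-to-predict features are taken from [4]. There the remaining features are assumed to be classified correctly, whereas (2) lets them be misclassified.

**Extremal properties of the simplex.** Bounding each decision region in terms of its solid angle is the method of [5, 6, 7]. Mulgund [8, 9] instead compares Gaussian maxima, and equality cases of the weak simplex theorem were also obtained in [11]. Jin et al. [10] prove the spherical cap conjecture. They deduce that the regular spherical simplex has the least volume for a given inradius, which corresponds to the limit $\Delta\to\infty$ of the first bound in (6). We do not recover the fixed-threshold theorems of [9, 10].

**Techniques.** Combining first-order conditions at an extremizer with induction on facets is also the strategy of [9]. Centering a truncated Gaussian by an exponential tilt is used in [8]. Passing between the simplex and independent coordinates by adding a common Gaussian appears in [8, 12]. The last step of Appendix D.1 is a standard monotone likelihood ratio argument [13]. The new ingredient is Proposition C.1, whose form makes the induction on facets close.

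## B The Truncated Normal Distribution

Let $Z$ be a standard normal variable conditioned on $Z\le\beta$. Define the following functions of $\beta\in\mathbb R$:

$$
M=\frac{\varphi(\beta)}{\Phi(\beta)},\qquad \delta=\beta+M,\qquad m=M\delta,\qquad v=1-m,
$$

$$
\kappa=\frac{\delta^2}{v}-1,\qquad h=-\log\Phi(\beta)+\frac{\beta M}2,\qquad \omega=m\Big(1+\frac\kappa2\Big).
$$

Here $\delta=\mathbb E(\beta-Z)>0$, $v=\operatorname{Var}Z>0$ and $h=\frac12\log(2\pi\mathrm e)-\operatorname{Ent}(Z)$.

Since $M'=-m$ and $\delta'=v$, we may use $\delta$ as the parameter. Let $D=\delta\,\frac{d}{d\delta}=\frac\delta v\frac d{d\beta}$. Using $1+\beta\delta=v(\kappa+2)$, we find

$$
DM=-(\kappa+1)M,\quad Dm=-\kappa m,\quad Dh=-\omega,\quad D\kappa=(\kappa+1)\Big(2-\frac{m\kappa}{v}\Big). \tag{9}
$$

Put $\lambda=d\omega/dh=-D\log\omega$. Then (9) gives

$$
D\kappa=(\kappa+2)(\kappa-\lambda),\qquad \lambda+1=\frac{\kappa(\kappa+1)}{(\kappa+2)v}. \tag{10}
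$$

As $\beta\to-\infty$, the variable $|\beta|(\beta-Z)$ converges with all moments to a standard exponential. Hence $\delta,v,\kappa\to0$ and $m,\omega\to1$, and $h\to\infty$ by (9). As $\beta\to\infty$, we have $m,h,\omega\to0$ and $\delta,\kappa,\lambda\to\infty$.

**Lemma B.1.** *The functions $\kappa$ and $\lambda$ are positive and strictly increasing, and*

$$
\lambda<B(\kappa):=\frac{\kappa^2(\kappa+2)}{\kappa^2+3\kappa+1}.
$$

*Proof.* The positivity of $\kappa$ is classical [14], and we include the argument. At a zero of $\kappa$ we have $D\kappa=2$. So if $\kappa(\beta_0)\le0$, then $\kappa<0$ on $(-\infty,\beta_0)$, and $m$ increases there. This contradicts $m<1=m(-\infty)$.

Take the logarithmic derivative of the second identity in (10), and eliminate $m/v=1/v-1$ by the same identity. This gives

$$
D\lambda=\frac{2(\lambda+1)(\kappa^2+3\kappa+1)}{\kappa(\kappa+1)}\,\big(B(\kappa)-\lambda\big), \tag{11}
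$$

where the prefactor is positive by (10). From

$$
\frac1{B(\kappa)}=\frac1\kappa\Big(1+\frac1{2\kappa}+\frac1{2(\kappa+2)}\Big)
$$

we see that $B(\kappa)<\kappa$ and $B'>0$. Wherever $\lambda=B(\kappa)$, we therefore have $D\lambda=0$ and $D\kappa>0$, so $D(\lambda-B(\kappa))<0$.

Suppose that $\lambda\ge B(\kappa)$ at some $\beta_0$. Then $\lambda>B(\kappa)$ on $(-\infty,\beta_0)$, and (11) gives $\lambda\ge\lambda(\beta_0)>0$ there. Since $D\log\omega=-\lambda$, this forces $\omega\to\infty$ as $\delta\to0$, a contradiction.

Thus $\lambda<B(\kappa)<\kappa$ everywhere, and $\kappa,\lambda$ increase strictly by (10) and (11). If $\lambda$ were nonpositive somewhere, it would stay below a negative constant near $\beta=-\infty$. This would force $\omega\to0$ there, again a contradiction. $\square$

We record three consequences.

**(a)** Define $\Omega$ by $\omega=\Omega(h)$ and $\Omega(0)=0$. It is increasing and strictly concave on $[0,\infty)$, with $\Omega'(h)=\lambda$, $\Omega'(0+)=\infty$ and $\Omega(\infty)=1$. The intercept $c=\omega-\lambda h$ of its tangent is positive, and

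$$
c=1+\frac\lambda2-\lambda\log(\sqrt{2\pi}M)-\frac{\kappa^2}2 . \tag{12}
$$

Indeed, $h+\frac12-\log(\sqrt{2\pi}M)=\frac12v(\kappa+2)$, while (10) gives $\frac12\lambda v(\kappa+2)=\frac12\kappa^2-1+\omega$.

**(b)** Define $\ell$ on $(0,1)$ by $\ell(m)=\log M$. Then $m\ell'(m)=1+1/\kappa$, which increases with $m$. So $\ell$ is strictly increasing and $x\ell(x)$ is strictly convex. Lemma B.1 gives $\lambda(1+1/\kappa)<\kappa(\kappa+2)$. Hence, for $r\ge1$,

$$
\lambda\big(\ell(m)-\ell(m/r)\big)\le\lambda(1+1/\kappa)\log r\le\kappa(\kappa+2)(r-1), \tag{13}
$$

and the last inequality is strict for $r>1$.

**(c)** As a function of $m\in[0,1)$, extended by $0$ at $m=0$, the function $h$ is strictly convex. Its derivative is $\frac12+\frac1\kappa$.

## C Proof of the Entropy Inequality

Let $\mathcal P_n$ be the set of intersections of at most $n$ closed half-spaces in $\mathbb R^n$ that have positive measure. For $P\in\mathcal P_n$, let $X$ be a standard Gaussian vector conditioned on $P$, and let $a=\mathbb EX$. Define

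$$
H(P)=\tfrac n2\log(2\pi\mathrm e)-\operatorname{Ent}(X)=-\log\gamma(P)+\tfrac12\big(n-\mathbb E\|X\|^2\big),
$$

$$
T(P)=n-\mathbb E\|X-a\|^2,\qquad W(P)=n-2\min_{y\in\mathbb R^n}\operatorname{Var}\big(\tfrac12\|X-y\|^2\big).
$$

The minimum in $W$ is the residual variance of $\frac12\|X\|^2$ after affine regression on $X$.

All three functionals are additive over products and vanish on the whole space. We also have $H\ge T/2$, because $H-T/2$ is the relative entropy of $X-a$ with respect to $\gamma$.

Write $O_n(\beta)$ for any set $\{x:\langle u_i,x\rangle\le\beta,\ i\le n\}$ with orthonormal $u_i$. It has $H=nh$ and $T=nm$.

**Proposition C.1.** *Every $P\in\mathcal P_n$ satisfies $W(P)\le n\,\Omega(H(P)/n)$. If equality holds and $P\ne\mathbb R^n$, then $P=O_n(\beta)$ for some $\beta$.*

We prove this by induction on $n$, through the relaxed inequality

$$
W(P)\le N\,\Omega\Big(\frac{H(P)+\varepsilon}{N}\Big)\quad\text{for all }P\in\mathcal P_n, \tag{14}
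$$

with real parameters $N\ge n$ and $\varepsilon\ge0$. We will lower $N$ until some polyhedron attains equality, and show that this cannot happen while $N>n$.

### C.1 Facets

Write $P=\{x:\langle u_i,x\rangle\le b_i,\ i\le n'\}$ with unit normals and no redundant constraint, so that $n'\le n$. Translating the $i$-th facet by $-b_iu_i$ gives a polyhedron $Q_i\in\mathcal P_{n-1}$ in $u_i^\perp$. Put

$$
\nu_i=\frac{\varphi(b_i)\gamma(Q_i)}{\gamma(P)},\qquad \delta_i=b_i-\langle u_i,a\rangle,\qquad m_i=\delta_i\nu_i .
$$

These numbers are positive. Let $\mathbb E_i$ and $\operatorname{Var}_i$ refer to the normalized Gaussian density on the $i$-th facet.

The divergence theorem gives $a=-\sum_i\nu_iu_i$ and, for every polynomial $\psi$,

$$
\sum_im_i\,\mathbb E_i\psi=\mathbb E\big[(n-\langle X,X-a\rangle)\psi(X)+\langle\nabla\psi(X),X-a\rangle\big]. \tag{15}
$$

Taking $\psi=1$ yields $T=\sum_im_i$. In particular, $T$ and $H$ are positive unless $P=\mathbb R^n$.

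**Lemma C.2.** *Choose $\beta_i$ with $\delta(\beta_i)=\delta_i$. Then $\nu_i\le M(\beta_i)$. If equality holds, the Gaussian measure of the slice $P\cap\{\langle u_i,x\rangle=b_i-t\}$, projected to $u_i^\perp$, is log-affine in $t>0$. In all cases,*

$$
m_i<1\quad\text{and}\quad\log\nu_i\ge\ell(m_i). \tag{16}
$$

*Proof.* Let $p_1$ be the density of $b_i-\langle u_i,X\rangle$ on $[0,\infty)$, and let $p_0(t)=\varphi(\beta_i-t)/\Phi(\beta_i)$. Both densities have mean $\delta_i$. They are continuous at $0$, with $p_1(0)=\nu_i$ and $p_0(0)=M(\beta_i)$.

The ratio $p_1/p_0$ is the slice measure times a log-affine function. It is therefore log-concave, since marginals of log-concave functions are log-concave [15].

Suppose that $p_1(0)\ge p_0(0)$. Then $\{p_1\ge p_0\}$ is an interval from $0$ to some $t_0\le\infty$. If $t_0=\infty$, equality of total masses gives $p_1=p_0$ almost everywhere. Otherwise $(t-t_0)(p_1-p_0)$ is nonpositive and has integral zero, with the same conclusion. This proves the first two assertions.

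Consequently $m_i\le m(\beta_i)<1$. Since $m$ decreases, the parameter $\hat\beta$ with $m(\hat\beta)=m_i$ has $\delta(\hat\beta)\ge\delta_i$. Thus $\exp\ell(m_i)=m_i/\delta(\hat\beta)\le\nu_i$. $\square$

### C.2 Dilation about the Mean

**Lemma C.3.** *Assume (14). Let $P\ne\mathbb R^n$, and define $\beta$ by $H(P)+\varepsilon=Nh(\beta)$. Then $T(P)\le Nm(\beta)$. If equality holds, then $W(P)=N\omega(\beta)$.*

*Proof.* For $t\ge0$, let $\mu_t$ be the probability density on $P-a$ proportional to

$$
\exp\big(\langle\zeta_t,x\rangle-\mathrm e^{2t}\|x\|^2/2\big),
$$

where $\zeta_t$ is chosen so that the mean is zero. The origin is interior to $P-a$, so the log-partition function is strictly convex and coercive in $\zeta$. Hence $\zeta_t$ exists and is unique, and it is smooth in $t$ by the implicit function theorem. Also $\zeta_0=-a$.

If $x\sim\mu_t$, then $\mathrm e^tx-\mathrm e^{-t}\zeta_t$ is a standard Gaussian vector conditioned on

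$$
P_t=\mathrm e^t(P-a)-\mathrm e^{-t}\zeta_t\in\mathcal P_n,\qquad P_0=P .
$$

Write $H_t,T_t,W_t$ for the functionals of $P_t$.

The score $S=\partial_t\log\mu_t$ equals $-\mathrm e^{2t}\|x\|^2$ plus an affine function. It has mean zero. It is also uncorrelated with $x$, because the mean of $\mu_t$ is constant. So $-S/2$ is the residual of $\mathrm e^{2t}\|x\|^2/2$ after affine regression, and

$$
\operatorname{Cov}\big(\mathrm e^{2t}\|x\|^2/2,\ S\big)=-(n-W_t).
$$

We have $\partial_t\operatorname{Ent}(\mu_t)=-\operatorname{Cov}(\log\mu_t,S)$ and $\partial_t\mathbb E\|x\|^2=\operatorname{Cov}(\|x\|^2,S)$. After accounting for the dilation by $\mathrm e^t$, these give

$$
H_t'=-W_t,\qquad T_t'=2T_t-2W_t .
$$

Therefore $\big(\mathrm e^{-2t}(2H_t-T_t)\big)'=-4\mathrm e^{-2t}H_t$. Integrating and using $2H_t\ge T_t$, we obtain

$$
T(P)\le2(H_0+\varepsilon)-4\int_0^\infty \mathrm e^{-2t}(H_t+\varepsilon)\,dt , \tag{17}
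$$

in which the two $\varepsilon$ terms cancel.

Write $h[\cdot]$ and $\omega[\cdot]$ for $h$ and $\omega$ as functions of $\delta$, and let $\delta=\delta(\beta)$. By (9), $Dh=-\omega$ and $Dm=2m-2\omega$. The same integration then gives the identity

$$
m(\beta)=2h[\delta]-4\int_0^\infty \mathrm e^{-2t}\,h[\mathrm e^t\delta]\,dt . \tag{18}
$$

Define $\tilde\delta_t$ by $H_t+\varepsilon=Nh[\tilde\delta_t]$. By (14),

$$
(\log\tilde\delta_t)'=\frac{W_t}{N\omega[\tilde\delta_t]}\le1 .
$$

So $\tilde\delta_t\le \mathrm e^t\delta$, which means $H_t+\varepsilon\ge Nh[\mathrm e^t\delta]$. Comparing (17) with (18) proves $T(P)\le Nm(\beta)$.

Equality forces $\tilde\delta_t=\mathrm e^t\delta$ for all $t\ge0$. Differentiating at $t=0$ then gives $W(P)=N\omega(\beta)$. $\square$

### C.3 Polyhedra That Attain Equality

**Lemma C.4.** *Assume (14), and if $n\ge2$ assume Proposition C.1 for $n-1$. Suppose that $P\ne\mathbb R^n$ attains equality in (14). Then $N=n$, $\varepsilon=0$, and $P=O_n(\beta)$ for some $\beta$.*

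*Proof.* Choose $\beta$ with $H+\varepsilon=Nh$ and $W=N\omega$. Throughout the proof, $M,\delta,m,\kappa,\lambda,c$ are evaluated at this $\beta$.

Let $y$ attain the minimum in $W$. Put $U=\frac12\|x-y\|^2$ and $U^0=\frac12\|x\|^2$, and define

$$
g_i=\mathbb E_iU-\mathbb EU,\qquad g_i^0=\mathbb E_iU^0-\mathbb EU^0,\qquad H_i=H(Q_i),\qquad W_i=W(Q_i).
$$

For $n=1$ the facet is a point, and $H_i=W_i=0$.

**Step 1: move one facet.** Vary $b_i$ while keeping $y$ fixed. Since the constraint is not redundant, its hyperplane meets the interior of the polyhedron defined by the other constraints. So Gaussian integrals of polynomials over $P$ are continuously differentiable in $b_i$, and

$$
\partial_{b_i}H=-\nu_i(1+g_i^0),\qquad \partial_{b_i}\operatorname{Var}U=\nu_i\big(\operatorname{Var}_iU+g_i^2-\operatorname{Var}U\big).
$$

By (14), the function $n-2\operatorname{Var}U-N\Omega((H+\varepsilon)/N)$ of $b_i$ is nonpositive, and it vanishes at $P$. Its derivative there is zero, so

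$$
\lambda(1+g_i^0)=2\operatorname{Var}_iU-2\operatorname{Var}U+2g_i^2 .
$$

On the facet, $U$ is half the squared distance to the projection of $y$, plus a constant. Hence $2\operatorname{Var}_iU\ge n-1-W_i$. Since $2\operatorname{Var}U=n-W$,

$$
\lambda(1+g_i^0)\ge W-W_i-1+2g_i^2 .
$$

The definitions of $H$, $H_i$ and $\nu_i$ give

$$
H-H_i=\log(\sqrt{2\pi}\,\nu_i)+\tfrac12+g_i^0 .
$$

Eliminating $g_i^0$ and using (12), we obtain

$$
(W-\lambda H)-(W_i-\lambda H_i)\le c+\lambda\log\frac M{\nu_i}+\frac{\kappa^2}2-2g_i^2 .
$$

Here $W-\lambda H=Nc+\lambda\varepsilon$. The induction hypothesis and the concavity of $\Omega$ give

$$
W_i-\lambda H_i\le(n-1)c, \tag{19}
$$

which also holds for $n=1$. Therefore every facet satisfies

$$
(N-n)c+\lambda\varepsilon\le\lambda\log\frac M{\nu_i}+\frac{\kappa^2}2-2g_i^2 . \tag{20}
$$

**Step 2: average over the facets.** We use the weights $m_i/T$, which sum to one. By Lemma C.3, $r:=Nm/T\ge1$.

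Apply (15) to $\psi=U-\mathbb EU$. By the choice of $y$, this function is uncorrelated with $X$. Also, $\langle x,x-a\rangle$ differs from $2U$ by an affine function. Thus

$$
\sum_im_ig_i=\mathbb E\|X-a\|^2-2\operatorname{Var}U=W-T .
$$

The weighted mean of the $g_i$ is therefore

$$
\frac WT-1=\frac\kappa2+\Big(1+\frac\kappa2\Big)(r-1).
$$

By Jensen's inequality,

$$
\sum_i\frac{m_i}T\,2g_i^2\ge\frac{\kappa^2}2+\kappa(\kappa+2)(r-1). \tag{21}
$$

Next, (16), the convexity of $x\ell(x)$, and $n'\le N$ give

$$
\sum_i\frac{m_i}T\log\nu_i\ \ge\ \sum_i\frac{m_i}T\,\ell(m_i)\ \ge\ \ell\Big(\frac T{n'}\Big)\ \ge\ \ell\Big(\frac TN\Big)=\ell\Big(\frac mr\Big). \tag{22}
$$

By (21), (22) and (13), the weighted mean of the right side of (20) is at most zero. Since $c$ and $\lambda$ are positive, we conclude that $N=n$ and $\varepsilon=0$.

**Step 3: identify $P$.** Equality must now hold in (13) and in (19)–(22). From (13) and (22) we get $r=1$, $n'=n$, $m_i=m$ and $\nu_i=M$. Hence $\delta_i=\delta$, and equality holds in Lemma C.2 for every facet. For $n=1$, the identity $\delta_1=\delta$ already gives $P=O_1(\beta)$.

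Let $n\ge2$. Equality in (19) and the strict concavity of $\Omega$ give $H_i=(n-1)h$ and $W_i=(n-1)\omega$. By induction, $Q_i=O_{n-1}(\beta)$. Its $n-1$ facets come from the other $n-1$ constraints of $P$. The slice at depth $t$ therefore has Gaussian measure

$$
\prod_{j\ne i}\Phi\Big(\beta+\frac{\langle u_i,u_j\rangle\,t}{\sqrt{1-\langle u_i,u_j\rangle^2}}\Big).
$$

This is log-affine in $t$ by Lemma C.2, while $\log\Phi$ is strictly concave. So $\langle u_i,u_j\rangle=0$ for all $j\ne i$. Thus $P$ is a product of half-lines, and $\delta_i=\delta$ gives $b_i=\beta$. $\square$

### C.4 Completion of the Proof

*Proof of Proposition C.1.* Assume the proposition for $n-1$ if $n\ge2$, and fix $\varepsilon>0$. By concavity of $\Omega$, the right side of (14) is nondecreasing in $N$. Inequality (14) holds for large $N$, because $W\le n$ and $N\Omega(\varepsilon/N)\to\infty$. Let $N^*$ be the least $N\ge n$ for which it holds, and suppose that $N^*>n$.

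Choose $N_j\uparrow N^*$ with $n<N_j<N^*$, and polyhedra $P_j$ violating (14) for $N_j$. Then

$$
n\ge W(P_j)>N_1\,\Omega\big((H(P_j)+\varepsilon)/N_1\big).
$$

Since $\Omega(\infty)=1$ and $N_1>n$, the sequence $H(P_j)$ is bounded.

We claim that $\gamma(P_j)$ stays away from zero. The covariance matrix $\Sigma$ of $X$ satisfies $\operatorname{tr}\Sigma\le n$, because $T\ge0$. It also satisfies $-\frac12\log\det\Sigma\le H$, because Gaussians maximize entropy for a given covariance. So the least eigenvalue of $\Sigma$ is bounded below along the sequence.

A log-concave density on $\mathbb R$ is at most the reciprocal of its standard deviation [16, Lemma 5.5]. Hence the $\nu_i$ are bounded, and so is $a=-\sum_i\nu_iu_i$. The claim follows from

$$
-\log\gamma(P)=H-T/2+\|a\|^2/2 .
$$

Since $\gamma(P)\le\Phi(b_i)$, the offsets are bounded below. Pass to a subsequence along which the number of facets is constant, the normals converge, and the offsets converge in $(-\infty,\infty]$. The indicators of $P_j$ converge almost everywhere to the indicator of some $P\in\mathcal P_n$. All moments converge and the limiting covariance is nonsingular, so $H$ and $W$ converge.

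The limit $P$ attains equality in (14) with $N=N^*$. It is not $\mathbb R^n$, because $W(P)\ge N^*\Omega(\varepsilon/N^*)>0$. This contradicts Lemma C.4.

Thus $N^*=n$ for every $\varepsilon>0$, and letting $\varepsilon\to0$ proves the inequality. The equality case is Lemma C.4 with $N=n$ and $\varepsilon=0$. $\square$

*Proof of Theorem 3.3.* Define $H$ and $T$ in $\mathbb R^d$ by the same formulas, with $d$ in place of $n$. We prove a stronger statement. For every intersection $P$ of at most $n$ half-spaces with positive measure, in any dimension, and every $\beta\in\mathbb R$,

$$
H(P)-nh(\beta)\ \ge\ \Big(\frac12+\frac1{\kappa(\beta)}\Big)\big(T(P)-nm(\beta)\big), \tag{23}
$$

with equality only for $P=O_n(\beta)$. The theorem is the case $T(P)=nm(\beta)$.

The normals span at most $n$ dimensions, and adding or removing a factor $\mathbb R$ changes neither $H$ nor $T$. So we may assume $P\in\mathcal P_n$. For $P=\mathbb R^n$, inequality (23) holds strictly by consequence (c) in Appendix B.

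Otherwise, write $H(P)=nh(\beta')$. Proposition C.1 and Lemma C.3 give $T(P)\le nm(\beta')$. Combining this with the tangent-line inequality from (c) proves (23).

Equality requires $\beta'=\beta$ and $T(P)=nm(\beta)$. Then $W(P)=n\omega(\beta)$ by Lemma C.3, and $P=O_n(\beta)$ by Proposition C.1. $\square$

## D Proof of the Theorems and Their Corollaries

### D.1 Proof of Theorem 3.2

**The case $\rho=0$.** Put $\beta=\Delta/\sqrt f$ and evaluate the functions of Appendix B at $\beta$. Then $A_0=\Phi(\beta)^f$ and $Y_0=A_0m$. Write $A=A_{C,e}$ and $u=A/A_0$. We must show that

$$
R_0=\frac{u-1}{m}
$$

is nonincreasing in $\Delta$. If $\gamma(C)=0$, then $R_0=-1/m$ is decreasing and never vanishes. So assume $\gamma(C)>0$.

Let $X$ be a standard Gaussian vector conditioned on $P=C-\Delta e$, with mean $a$. Put

$$
x=\langle a,e\rangle=\frac{A'}{A},\qquad x_0=\sqrt f\,M=\frac{A_0'}{A_0}.
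$$

The vector field $z\mapsto z$ is tangent to the facets of $C$. The divergence theorem therefore gives $\mathbb E\langle X,X+\Delta e\rangle=d$. Hence

$$
H(P)=-\log A+\frac{\Delta x}2,\qquad T(P)=\|a\|^2+\Delta x .
$$

Likewise, $fh=-\log A_0+\Delta x_0/2$ and $fm=x_0^2+\Delta x_0$. In particular,

$$
T(P)-fm=(2x_0+\Delta)(x-x_0)+\|a-x_0e\|^2 .
$$

Substituting into (23), with $n=f$, gives

$$
-\log u\ \ge\ J\,(x-x_0)+\Big(\frac12+\frac1\kappa\Big)\|a-x_0e\|^2, \tag{24}
$$

where

$$
J=x_0+\frac{2x_0+\Delta}\kappa=\sqrt f\;\frac{M(\kappa+1)+\delta}{\kappa}=\frac{\sqrt f\,\delta}{v\kappa}>0 .
$$

By (9), $\frac d{d\Delta}\log m=-1/J$. By (24) and the inequality $u\log u\ge u-1$,

$$
u'=u(x-x_0)\le-\frac{u\log u}J\le-\frac{u-1}J .
$$

Thus $R_0'=\big(u'+(u-1)/J\big)/m\le0$.

If $R_0$ vanishes at two points, it vanishes between them. There $u=1$ and $x=x_0$, so (24) forces $a=x_0e$ and equality in (23). Hence $P=O_f(\beta)$, with orthonormal normals $u_j$. Its mean is $-M\sum_ju_j$, so $e=-\sum_ju_j/\sqrt f$. Therefore $C=P+\Delta e$ is regular with correlation $0$ and axis $e$.

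**The case $0<\rho<1$.** The normals of a regular cone with axis $e$ are exactly the systems

$$
u_j=-b_\rho e+\sqrt{1-b_\rho^2}\;y_j ,
$$

where $y_1,\dots,y_f$ are the unit vertices of a centered regular simplex in $e^\perp$. Since $\sqrt{1-b_\rho^2}/b_\rho=\tau\sqrt{f-1}$, the cone is

$$
\Big\{z:\ \langle z,e\rangle\ge\tau\sqrt{f-1}\,\max_j\langle y_j,z\rangle\Big\}. \tag{25}
$$

This description also shows that $\partial_\rho A_\rho(0)>0$, and that $A_\rho(\Delta)\to\Phi(\Delta)$ as $\rho\to1$.

Let $L$ be the linear map that multiplies $e$ by $1/\tau$ and fixes $e^\perp$. It maps $f$-cones to $f$-cones. By (25), $C$ is regular with correlation $\rho$ and axis $e$ if and only if $LC$ is regular with correlation $0$ and axis $e$.

Let $S_\Delta=(\Delta+\sqrt{1-\tau^2}\,\xi)/\tau$, with $\xi$ independent of $p$. Then $L(\Delta e+p)$ has the same law as $S_\Delta e+p$. Consequently

$$
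A_{C,e}(\Delta)=\mathbb E\,A_{LC,e}(S_\Delta),\qquad A_\rho(\Delta)=\mathbb E\,A_0(S_\Delta).
$$

Let $R_0=(A_{LC,e}-A_0)/Y_0$, which is nonincreasing by the first case. By (5), the function in the theorem is

$$
R_\rho(\Delta)=\int R_0\,d\chi_\Delta,\qquad d\chi_\Delta(t)\propto Y_0(t)\exp\Big(-\frac{(\tau t-\Delta)^2}{2(1-\tau^2)}\Big)dt ,
$$

where $\chi_\Delta$ is a probability measure. Both $Y_0$ and $R_0Y_0$ are bounded, so we may differentiate under the integral:

$$
R_\rho'(\Delta)=\frac{\tau}{1-\tau^2}\operatorname{Cov}_{t\sim\chi_\Delta}\big(R_0(t),t\big)\le0 .
$$

The inequality is strict unless $R_0$ is constant. So if $R_\rho$ vanishes twice, then $R_0\equiv0$. The first case then shows that $LC$ is regular with correlation $0$ and axis $e$, which completes the proof. $\square$

### D.2 Two Classes

*Proof of Theorem 3.4.* The function in Theorem 3.2 vanishes at $0$. It is therefore nonpositive at $\Delta>0$ and nonnegative at $-\Delta$, which is (6). Equality in either bound supplies a second zero, so $C$ is regular with correlation $\rho$ and axis $e$.

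Let $u_j$ be the normals of such a cone. Take $\mathbf w_1^{(1)}=e$ and $\mathbf w^{(2)}_j=e+2b_\rho u_j$. These are unit vectors, because $\langle u_j,e\rangle=-b_\rho$. The minor centers are equiangular, and (3) is the given cone.

For a multi-center frame, the vectors $\mathbf w^{(2)}_j-\mathbf w_1^{(1)}$ have squared norm $2$ and pairwise inner products $1+\sin^2\theta$. So (3) is regular with $\rho=(1+\sin^2\theta)/2$, and its axis points along $\mathbf w_1^{(1)}-\frac1f\sum_j\mathbf w_j^{(2)}$. This covers all $\rho\in[1/2,1)$, that is, all $\alpha\in[1/(f+1),1/2)$. $\square$

*Proof of Corollary 3.5.* The cone (3) lies in a half-space, so $\gamma(C)\le1/2$. If $2^{-f}\le\gamma(C)<1/2$, apply Theorem 3.4 and average over the SNR.

If $\gamma(C)=1/2$, then $C$ is a half-space. Both accuracies are then at most $\Phi(\Delta)$, which is their limit for regular cones as $\rho\to1$.

If $\gamma(C)<2^{-f}$, Theorem 3.2 gives $A_{C,e}(\Delta)\le A_0(\Delta)$ for $\Delta\ge0$. So the regular cone with $\rho=0$ is at least as accurate on the major class. Its error on the minor class is $A_0(-\Delta)\le2^{-f}$. $\square$

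*Proof of Corollary 3.6.* A regular cone with $f$ facets is an $(f+1)$-cone, but it is not a regular cone with $f+1$ facets. Strict monotonicity therefore follows from Theorem 3.4.

For large $f$ we have $\rho>0$. Put $\sigma^2=(1-\rho)/\rho$ and $G=\sigma\max_{j\le f}Z_j$, with independent standard normal $Z_j$. Then (4) reads

$$
A_\rho(\Delta)=\mathbb E\,\Phi\big(\Delta\sqrt{1+\sigma^2/f}-G\big).
$$

Since $\max_jZ_j/\sqrt{2\log f}\to1$ in probability, the constraint $\mathbb E\,\Phi(-G)=\alpha$ forces $\sigma\sqrt{2\log f}\to t_\alpha$.

After centering, $\sqrt{2\log f}\,\max_jZ_j$ converges with all moments to a Gumbel variable [17], whose variance is $\pi^2/6$. Hence

$$
\eta:=\operatorname{Var}G=\frac{\pi^2t_\alpha^2+o(1)}{24\log^2f},\qquad \mathbb E|G-\mathbb EG|^3=O(\eta^{3/2}).
$$

Taylor's theorem gives, uniformly in $x$,

$$
\mathbb E\,\Phi(x-G)=\Phi\Big(\frac{x-\mathbb EG}{\sqrt{1+\eta}}\Big)+O(\eta^{3/2}).
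$$

At $x=0$ this yields $\mathbb EG/\sqrt{1+\eta}=t_\alpha+O(\eta^{3/2})$. As $\sigma^2/f=o(\eta)$, we conclude that

$$
A_\rho(\Delta)=\Phi\Big(\frac{\Delta}{\sqrt{1+\eta}}-t_\alpha\Big)+o(\eta)=\Phi(\Delta-t_\alpha)-\frac\eta2\,\Delta\,\varphi(\Delta-t_\alpha)+o(\eta).
$$

This is (7). $\square$

### D.3 Many Classes

*Proof of Theorem 3.7.* Each decision region $C_k$ is a $(K-1)$-cone, and $\sum_k\alpha_k=1$. In the ETF configuration, $C_k$ is regular with correlation $1/2$ and axis $e_k$. For any configuration and any $\Delta\ge0$, Theorem 3.2 gives

$$
A_{C_k,e_k}(\Delta)\le A_{1/2}(\Delta)+\frac{Y_{1/2}(\Delta)}{Y_{1/2}(0)}\Big(\alpha_k-\frac1K\Big).
$$

Averaging over $\Delta_k$ and summing with weights $\pi_k$ proves (8). If the $\Lambda_k$ are equal, the sum in (8) vanishes, and the ETF is optimal.

Suppose now that they are not all equal, and label the classes so that $\Lambda_1$ is the largest. Starting from the ETF configuration, replace $\mathbf w_1$ by $(1+t)e_1$. For small $|t|$, the normals of each region remain linearly independent and vary smoothly. So $\mathrm{Acc}(t)$ and all $\alpha_k(t)$ are differentiable.

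The first region remains regular, with correlation

$$
1-\frac{K}{(K-1)\,\|e_2-(1+t)e_1\|^2}.
$$

This has positive derivative at $t=0$, so $\alpha_1'(0)>0$. By symmetry, $\alpha_k'(0)=-\alpha_1'(0)/(K-1)$ for $k\ge2$.

Inequality (8) holds for both signs of $t$ and is an equality at $t=0$. Its two sides therefore have the same derivative there:

$$
\mathrm{Acc}'(0)=\alpha_1'(0)\Big(\Lambda_1-\frac1{K-1}\sum_{k\ge2}\Lambda_k\Big)>0 .
$$

Hence the ETF is not even locally optimal. $\square$

## E Limitations

1. We do not identify the optimal cone for solid angles below $2^{-f}$. Equiangular cones then have negative correlation and $\tau>1$, so the averaging step of Appendix D.1 is unavailable. By Corollary 3.5, this range affects the best overall accuracy by at most $2^{-f}$.
2. Theorem 3.4 concerns two classes and one major center. If every class has several centers, the decision regions need not be convex, and the optimal frame remains unknown.
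3. The results concern test accuracy in the isotropic Gaussian model (2), for rules without a bias. We make no claim that training produces this feature distribution or reaches the optimal frame.
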